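\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\ALCQI}{\mathcal{ALCQI}}
\newcommand{\ALCP}{\mathcal{ALCQI}^{\#}}
\newcommand{\Ninf}{\mathbb{N}_\infty}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sat}{\mathrm{Sat}}

\begin{document}

\title{An ExpTime Procedure for $\ALCQI$ with Scalable Cardinality Constraints, and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Satisfiability in $\ALCQI$ w.r.t.\ general axioms is shown to stay in ExpTime when a quantifier-free Presburger constraint on the cardinalities of concepts is added, provided that the constraint is preserved under multiplying all cardinalities by some $c\in\{2,3,\dots,\infty\}$. This covers proportions, congruences and finiteness, and it holds with binary numbers and with Presburger number restrictions. Conversely, every finite set of constraints with no common such $c$ makes $\ALCQI$ NExpTime-complete.
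\end{abstract}

\section{Motivation and Brief Introduction}

Concept satisfiability in $\ALCQI$ w.r.t.\ general concept inclusions (GCIs) is in ExpTime with numbers in binary \cite{Tob01}, and Ding \cite{Ding} outlined a tableau procedure with this bound. The bound is now known to survive Presburger constraints on the neighbours of an element \cite{BF,LT,BLT}. Counting over the whole domain is more dangerous: the constraint $|C|=1$ gives nominals, and with them NExpTime-hardness \cite{Tob00}. We show that among Presburger constraints this is the only obstacle. A set of such constraints either defines nominals or can be added within ExpTime. We first fix the logic and the problem. Put $\Ninf=\mathbb N\cup\{\infty\}$, where $\infty$ stands for every infinite cardinal and $\infty\cdot0=0$.

\begin{definition}\emph{\textbf{(Constraints)}}
An \emph{atom} over variables $x_1,\dots,x_m$ ranging over $\Ninf$ has one of the forms
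\[ \fin(x_i),\qquad \ell\ge b,\qquad \ell\equiv b\pmod q, \]
where $\ell=\sum_i a_ix_i$, and $a_i$, $b$ and $q\ge1$ are integers in binary. The first atom says that $x_i\ne\infty$. In $\ell$, an infinite variable is read as $0$.\footnote{This is only a convention. With $\fin$ one can give an atom any desired truth value when some of its variables are infinite.} A \emph{constraint} $\Phi$ is a Boolean combination of atoms. A \emph{multiplier} of $\Phi$ is a $c\in\{2,3,\dots,\infty\}$ such that $\Phi(x)$ implies $\Phi(cx)$ for all $x\in\Ninf^m$. A constraint is \emph{scalable} if it has a multiplier.
\end{definition}

\begin{definition}\emph{\textbf{(Concepts)}}
A \emph{role} is a role name $R$ or its inverse $R^-$. A \emph{role expression} $\rho$ is a Boolean combination of roles that is false when all roles are false. The \emph{terms} and \emph{concepts} of $\ALCP$ are
\[ \tau:=\#\rho.C,\qquad C,D:=\top\mid A\mid\neg C\mid C\sqcap D\mid C\sqcup D\mid\alpha(\tau_1,\dots,\tau_j), \]
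where $A$ is a concept name and $\alpha$ an atom. In an interpretation $\I$, the value of $\#\rho.C$ at $x$ is the number, in $\Ninf$, of $y\in C^\I$ with $(x,y)\in\rho^\I$. The rest of the semantics is as usual. The logic $\ALCQI$ is the fragment in which terms occur only in
\[ \exists^{\ge p}R.C:=\neg\fin(\#R.C)\sqcup(\#R.C\ge p),\qquad \exists^{\le p}R.C:=\neg\exists^{\ge p+1}R.C, \]
with $R$ a role and $p\in\mathbb N$.
\end{definition}

\begin{definition}\emph{\textbf{(Problems)}}
A \emph{problem} $(E,G,\Phi)$ consists of concepts $E$ and $G$ and a constraint $\Phi(|C_1|,\dots,|C_m|)$ applied to concepts $C_i$. A \emph{model} is an interpretation, finite or infinite, in which $E$ is non-empty, $\top\sqsubseteq G$ holds, and the cardinalities of the $C_i$ satisfy $\Phi$. We write $n$ for the length of the problem.\footnote{Finitely many GCIs are merged into one. Abbreviations are left unexpanded when measuring $n$, since only distinct subconcepts matter below.} For a set $\Gamma$ of constraints, $\Sat(\Gamma)$ is satisfiability restricted to $\ALCQI$ problems whose constraint is a conjunction of members of $\Gamma$, each applied to arbitrary concepts.
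\end{definition}

We prove two results.
\begin{enumerate}
\item Satisfiability of $\ALCP$ problems with a scalable constraint is decidable in deterministic time $2^{O(n\log n)}$, and in time $2^{O(n)}$ for $\ALCQI$ (Theorem~\ref{thm:main}). The case of $\ALCQI$ with a trivial constraint is the bound of \cite{Ding}.
\item $\Sat(\Gamma)$ is ExpTime-complete if every finite subset of $\Gamma$ has a common multiplier, and NExpTime-complete otherwise (Theorem~\ref{thm:dich}).
\end{enumerate}

Call a constraint \emph{homogeneous} if $b=0$ in all its inequalities. Congruences are not restricted. A homogeneous constraint has the multiplier $1+M$, where $M$ is the product of its moduli. So the first result covers all Boolean combinations of statements such as ``$C$ is finite'', ``$|C|=3|D|$'' and ``$|C|$ is odd''. In the second result the multiplier has to be common. Both ``$x$ is odd'' and ``$x$ is $1$ or even'' are scalable, but together they say $x=1$.

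\section{Preliminaries and Notations}

\subsection{Homogeneous Constraints and Their Branches}

Let $M$ be the product of the moduli of $\Phi$, and let $B\ge1$ bound $|b|$ for all its inequalities $\ell\ge b$. Obtain the homogeneous constraint $\Phi^h$ by replacing $\ell\ge b$ with $\ell\ge0$ if $b\le0$, and with $\neg(-\ell\ge0)$ if $b>0$. If $c>B$, finite or not, each $\ell(cx)$ is $0$ or exceeds $B$ in absolute value. Hence
\begin{equation}\label{eq:far}
\Phi(cx)\iff\Phi^h(cx)\qquad\text{for all }x\in\Ninf^m\text{ and }c>B.
\end{equation}

\begin{lemma}\emph{\textbf{(Homogenisation)}}\label{lem:hom}
If $\Phi$ is scalable, then $(E,G,\Phi)$ and $(E,G,\Phi^h)$ are equisatisfiable.
\end{lemma}

\begin{proof}
Taking $c$ disjoint copies of an interpretation preserves the truth of concepts and multiplies their cardinalities by $c$. Given a model of $\Phi$, take $c>B$ copies, where $c$ is a power of a multiplier. This preserves $\Phi$, so $\Phi^h$ holds by (\ref{eq:far}). Given a model of $\Phi^h$, take $1+BM$ copies. This preserves $\Phi^h$, so $\Phi$ holds by (\ref{eq:far}). \qed
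\end{proof}

From here to Lemma~\ref{lem:time}, $\Phi$ is homogeneous.

\begin{definition}\emph{\textbf{(Branches)}}
A \emph{branch} declares each $C_i$ finite or infinite, gives a truth value to each inequality of $\Phi$, and gives a residue to the left side of each congruence of $\Phi$, in such a way that $\Phi$ evaluates to true.
\end{definition}

\subsection{Types, Links and Stars}

Only the concept names, terms and atoms occurring in $E,G,C_1,\dots,C_m$ are considered here, together with the roles occurring there and their inverses.

\begin{definition}\emph{\textbf{(Types and Links)}}
A \emph{type} $t$ declares each term finite or infinite, gives a truth value to each concept name and each inequality, and gives a residue to the left side of each congruence. This fixes a truth value for each subconcept $C$, and we write $t\models C$ if it is true. We require $t\models G$.

A \emph{link} from $t$ to $t'$ is a triple $e=(t,\omega,t')$, where $\omega$ is a non-empty set of roles. Its \emph{reverse} is $\bar e=(t',\{R^-:R\in\omega\},t)$. The term $\#\rho.C$ \emph{counts} $e$ if $\omega$ satisfies $\rho$ and $t'\models C$. The link $e$ is \emph{bound} if it is counted by a term that $t$ declares finite, and \emph{free} otherwise.
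\end{definition}

There are $2^{O(n)}$ branches, types and links.

\begin{definition}\emph{\textbf{(Stars)}}
Let $s$ map the links from $t$ to $\Ninf$. Give each term the value $\sum s(e)$, summed over the links it counts. Then $s$ is a \emph{star of type $t$} if these values yield the finiteness declarations, the truth values of inequalities and the residues that $t$ prescribes.
\end{definition}

In a model, every element $x$ has a type, and every pair $(x,y)$ related by some role has a link; $x=y$ is allowed. Counting these pairs by their links gives a star $s_x$ of the type of $x$.

For a fixed type $t$, inequalities and congruences depend only on finite terms, and these count only bound links. We write the prescriptions of $t$ as equations, with a variable for each bound link and fresh slack variables $w,w'$. A true inequality becomes $\ell-w=b$, a false one becomes $\ell+w=b-1$, and the residue $r$ becomes $\ell+qw-qw'=r$. Call this system $L_tz=b_t$. By a \emph{solution} of it we mean one over $\mathbb N$. Then $s$ is a star of type $t$ iff
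\begin{itemize}
\item[(S1)] its restriction to the bound links extends to a solution of $L_tz=b_t$, and
\item[(S2)] each term declared infinite by $t$ counts a free link $e$ with $s(e)=\infty$.
\end{itemize}

\subsection{Counter Graphs}

There are too many stars to give each its own unknown. We describe sums of stars by flows instead. The description has to be exact, since scaling a flow would change the residues of cardinalities.

The system $L_tz=b_t$ has $k\le n$ rows. Let $D_i$ be $1$ plus the sum of the absolute values of the coefficients, the constant and the modulus of the $i$-th atom. Then $D_i$ bounds the absolute values in row $i$ of $L_t$ and $b_t$, and $\prod_iD_i=2^{O(n)}$. Put $r_i=D_i$ for an $\ALCQI$ problem and $r_i=2kD_i$ otherwise.

\begin{definition}\emph{\textbf{(Counter Graph)}}
The vertices of $H_t$ are the $p\in\mathbb Z^k$ with $|p_i|\le r_i$ for all $i$. There is an arc labelled $j$ from $p$ to $p'$ whenever $p'-p$ is column $j$ of $L_t$. There is also one unlabelled \emph{return arc} from $b_t$ to $0$.
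\end{definition}

So $H_t$ has size $2^{O(n\log n)}$, and size $2^{O(n)}$ for $\ALCQI$. We use the Steinitz lemma in the following form \cite{GS}: for any norm on $\mathbb R^k$, finitely many vectors of norm at most $1$ with sum $0$ can be ordered so that every partial sum has norm at most $k$.

\begin{lemma}\emph{\textbf{(Sums of Solutions)}}\label{lem:flow}
The solutions of $L_tz=b_t$ are exactly the label counts of the walks from $0$ to $b_t$ along labelled arcs of $H_t$. For an integer $v\ge1$, a vector is a sum of $v$ solutions iff it is the label count of a non-negative integer circulation in $H_t$ with value $v$ on the return arc.
\end{lemma}

\begin{proof}
The label count of such a walk is clearly a solution. Conversely, let $z$ be a solution. List column $j$ exactly $z_j$ times and add $-b_t$ to the list. Order it by the Steinitz lemma for the norm $\max_i|p_i|/D_i$, and rotate it so that $-b_t$ comes last. Each new partial sum is a difference of two old ones, so it has norm at most $2k$. This gives the walk.

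For $\ALCQI$, each row has the form $\ell-w=b$ or $\ell+w=b-1$, where $b\ge0$ and $\ell$ has coefficients in $\{0,1\}$. List the non-negative columns in any order, with their multiplicities, and insert the slack column of a row $\ell-w=b$ whenever the partial sum in that row reaches $b+1$. This column is inserted exactly $\ell-b$ times, and the partial sums in row $i$ stay in $[0,D_i]$.

Closing $v$ walks by the return arc and adding them gives the required circulation. Conversely, decompose a circulation into simple cycles. Exactly $v$ of them use the return arc, and their label counts are solutions. The label counts of the others satisfy $L_tz=0$. As $v\ge1$, they can all be added to the first solution. \qed
\end{proof}

\section{The Decision Procedure for $\ALCP$}

The procedure tries every branch and answers ``satisfiable'' iff one is accepted. Fix a branch. A type is \emph{rare} if it satisfies some $C_i$ that the branch declares finite.

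The procedure works on types and does not build a tree. It maintains a set $T$ of types that may still be realised, and a set $W$ of links that may still leave infinitely many different elements. The set $W$ need not be closed under reversal, since infinitely many elements can share one neighbour.

\begin{definition}\emph{\textbf{(Repeatable Stars)}}
A star $s$ is \emph{$W$-repeatable} if $s(e)>0$ implies $e\in W$, and $s(e)=\infty$ implies $\bar e\in W$.
\end{definition}

Repeatable stars will be used infinitely often. The remaining finite part of a model is described by homogeneous linear equations.

\begin{definition}\emph{\textbf{(The System $\Sigma(T,W)$)}}
For each $t\in T$ there is an unknown for every arc of $H_t$, the one for the return arc being called $v_t$, and an unknown $u_e$ for every free link $e$ from $t$. For a bound link $e$ from $t$, let $u_e$ denote the sum of the unknowns on the arcs labelled $e$. For $t\notin T$, read $v_t$ and all $u_e$ with $e$ from $t$ as $0$. The equations are:
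\begin{itemize}
\item[(E1)] flow conservation at every vertex of $H_t$, for $t\in T$;
\item[(E2)] $u_e=u_{\bar e}$, whenever $e\notin W$ and $\bar e\notin W$;
\item[(E3)] for each inequality $\ell\ge0$ of $\Phi$, with a fresh unknown $w$, the equation $\ell=w$ if the branch makes it true, and $\ell=-w$ otherwise. In the second case $w$ is called \emph{strict}.
\end{itemize}
In the linear forms of $\Phi$, $|C_i|$ is read as $\sum_{t\models C_i}v_t$ if $C_i$ is declared finite, and as $0$ otherwise. The \emph{support} of the system is the set of unknowns that are positive in some non-negative rational solution.
\end{definition}

Initially $T$ contains all types, and $W$ all links from non-rare types. The rules of Fig-1 are applied until none changes $T$ or $W$.

\begin{center}
\begin{tabular}{lp{9.6cm}}\hline
$\bot$-1-rule: & delete $t$ from $T$ if $v_t$ is not in the support of $\Sigma(T,W)$.\\
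$\bot$-2-rule: & delete $t$ from $T$ if some term declared infinite by $t$ counts no free link $e$ from $t$ with $\bar e\in W$.\\
$\bot$-3-rule: & delete $e$ from $W$ if one of its two types is not in $T$, or if no $W$-repeatable star $s$ has $s(e)>0$.\\
$\bot$-4-rule: & delete $e$ from $W$ if $\bar e\notin W$ and $\bar e$ is bound.\\ \hline
\end{tabular}

\smallskip
Fig-1. The deletion rules
\end{center}

The branch is accepted iff the final $T$ and $W$ pass all tests of Fig-2, where $S$ is the support of $\Sigma(T,W)$.

\begin{center}
\begin{tabular}{lp{10.4cm}}\hline
(A1) & Some type in $T$ satisfies $E$.\\
(A2) & Each $C_i$ declared infinite is satisfied by a non-rare type in $T$ that has a $W$-repeatable star.\\
(A3) & Every strict unknown is in $S$.\\
(A4) & $\Sigma(T,W)$ has a solution over $\mathbb Z$ that vanishes outside $S$ and gives the congruences of $\Phi$ the residues prescribed by the branch.\\ \hline
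\end{tabular}

\smallskip
Fig-2. The acceptance tests
\end{center}

Negative values are allowed in (A4). Thus non-negativity and integrality are never demanded in the same test, and no integer program of exponential size has to be solved.

\section{Correctness}

\subsection{Completeness}

\begin{lemma}\emph{\textbf{(Completeness)}}\label{lem:comp}
If $(E,G,\Phi)$ has a model, then some branch is accepted.
\end{lemma}

\begin{proof}
Take the branch that is true in the model. Let $T_0$ be the set of realised types, and $W_0$ the set of links $e$ with $s_x(e)>0$ for infinitely many elements $x$. Note that
\begin{equation}\label{eq:inf}
s_x(e)=\infty\quad\text{implies that $e$ is free and }\bar e\in W_0.
\end{equation}
There are finitely many types and links. So we can choose a finite set $X$ that contains all elements whose type is realised finitely often, all elements with a link outside $W_0$, and at least one element of each type in $T_0$. Every element outside $X$ has a non-rare type and, by (\ref{eq:inf}), a $W_0$-repeatable star.

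We define a non-negative integer vector $y_0$. For $t\in T_0$, apply Lemma~\ref{lem:flow} to the solutions that (S1) gives for the elements of $X$ of type $t$. This yields a circulation in which $v_t\ge1$ is the number of these elements. If $e,\bar e\notin W_0$, then all pairs with link $e$ lie in $X\times X$. For a free link $e$, let $u_e$ be the number of these pairs in that case, and $0$ otherwise. All unknowns that belong to unrealised types are $0$.

Suppose that $T\supseteq T_0$ and $W\supseteq W_0$. Then $y_0$ satisfies (E1). It satisfies (E2), because for $e,\bar e\notin W_0$ the value $u_e$ is the number of all pairs with link $e$, and reversing pairs is a bijection. Since $X$ contains every finite $C_i$, the linear forms of $\Phi$ take the same values at $y_0$ as in the model. So $y_0$ extends to a non-negative solution of (E3) in which the strict unknowns are positive, and it gives the prescribed residues.

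We claim that $T\supseteq T_0$ and $W\supseteq W_0$ throughout. Each $e\in W_0$ leaves some element outside $X$. Hence the claim holds initially, and $\bot$-3 preserves it. Rule $\bot$-1 preserves it because of $y_0$, and $\bot$-2 because of (S2) and (\ref{eq:inf}). For $\bot$-4, let $e\in W_0$ and $\bar e\notin W$. Then $\bar e\notin W_0$, so the infinitely many pairs with link $e$ end in finitely many elements. One of these has $s_x(\bar e)=\infty$, so $\bar e$ is free and the rule does not apply.

Now (A1) is clear. Test (A2) holds because an infinite $C_i$ has an element outside $X$. The vector $y_0$ witnesses (A3) and (A4). \qed
\end{proof}

\subsection{Soundness}

\begin{lemma}\emph{\textbf{(Soundness)}}\label{lem:sound}
If a branch is accepted, then $(E,G,\Phi)$ has a model.
\end{lemma}

\begin{proof}
We find a positive solution, turn it into a multigraph, and remove the parallel edges without changing any residue.

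\smallskip
(1) \emph{A positive solution.} Adding non-negative solutions of $\Sigma(T,W)$ and clearing denominators gives an integer solution $y^*$ that is positive on $S$ and zero elsewhere. Let $z$ be given by (A4). For a large integer $K$, the solution $y=z+KMy^*$ is positive on $S$, zero elsewhere, and gives the prescribed residues. In $y$ the strict unknowns are positive by (A3), and $v_t\ge1$ for all $t\in T$ by $\bot$-1.

\smallskip
(2) \emph{Nodes.} For each $t\in T$ create $v_t$ \emph{core nodes} of type $t$. By Lemma~\ref{lem:flow}, the totals $u_e$ of the bound links can be divided among them so that each satisfies (S1). Let $e$ be a free link from $t$. If $\bar e\in W$, give each of these nodes the value $\infty$ on $e$. Otherwise give one of them the value $u_e$ and the others $0$. By $\bot$-2, (S2) holds, so each core node carries a star.

Next choose a $W$-repeatable star that is positive on $e$ for each $e\in W$, using $\bot$-3, and a star as in (A2) for each $C_i$ declared infinite. Their types are non-rare and in $T$. For each chosen star, create countably infinitely many nodes that carry it.

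Only finitely many different stars occur. In all of them, $s(e)=\infty$ implies $\bar e\in W$.

\smallskip
(3) \emph{Edges.} Give a node with star $s$ exactly $s(e)$ \emph{ports} labelled $e$, countably many if $s(e)=\infty$. We construct an involution $h\mapsto\bar h$ on the ports that reverses labels. Its orbits are the \emph{edges}. Each pair $\{e,\bar e\}$ is treated separately.
\begin{itemize}
\item Let $e,\bar e\notin W$. Only core nodes have such ports, and there are $u_e=u_{\bar e}$ of each label. Match them arbitrarily. If $e=\bar e$, match each port with itself.
\item Let $e\in W$ and $\bar e\notin W$. There are infinitely many $e$-ports, with a finite bound on their number at any one node. By $\bot$-3 and $\bot$-4, $\bar e$ is a free link from a type in $T$. So the core nodes of that type have infinitely many $\bar e$-ports. Take any bijection between the two sets of ports.
\item Let $e,\bar e\in W$, possibly with $e=\bar e$. Each of the labels occurs at infinitely many nodes. Enumerate their ports. Repeatedly match the first unmatched port with a port of the reverse label at a different node that this process has not yet touched. Every port is matched, and no two nodes are joined twice.
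\end{itemize}
In each case there is a finite bound on the number of edges with the same set of end nodes. There are finitely many links, so there is such a bound for all edges together.

\smallskip
(4) \emph{The model.} Choose $c\ge3$ above this bound with $c\equiv1\pmod M$. Give each edge $\{h,\bar h\}$ a value $\gamma(h)=\gamma(\bar h)\in\mathbb Z_c$, so that different edges with the same set of end nodes get different values. Choose $\sigma(h)=-\sigma(\bar h)\in\{1,-1\}$ if $h\ne\bar h$, and put $\sigma(h)=0$ if $h=\bar h$.

The domain consists of all $d=(x,i,j)$ with $x$ a node and $i,j\in\mathbb Z_c$. For a port $h$ at $x$ whose partner $\bar h$ is at $x'$, put
\[ h(d)=\bigl(x',\ i+\sigma(h),\ \gamma(h)-j\bigr). \]
Then $\bar h(h(d))=d$. Moreover, different ports at $x$ send $d$ to different elements. This is clear if their partners are at different nodes. Otherwise, either they lie on different edges with the same end nodes, and the third coordinates differ, or they are partners of each other, and the second coordinates differ because $c\ge3$.

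Interpret the concept names at $d$ by the type of $x$. Let the pair $(d,h(d))$ satisfy exactly the roles in the label of $h$, and let all other pairs satisfy no role. By the previous paragraph, this is well defined and respects inverses. The neighbours of $d$ correspond bijectively to the ports of $x$, and $x$ carries a star of its type. By induction on subconcepts, $d$ satisfies $C$ iff the type of $x$ does. So $G$ holds everywhere, and $E$ is non-empty by (A1).

A concept $C_i$ declared infinite is infinite by step (2). A concept $C_i$ declared finite holds only above core nodes, so it has exactly $c^2\sum_{t\models C_i}v_t$ elements. Multiplication by $c^2$ preserves the signs of linear forms and their residues modulo $M$. Hence the branch is true in this interpretation, and so is $\Phi$. \qed
\end{proof}

\section{Complexity}

\subsection{Scalable Constraints}

Feasibility of a system of linear inequalities over $\mathbb Q$ is decidable in polynomial time. So is solvability of a system of linear equations over $\mathbb Z$. In both cases a solution can be computed in polynomial time, and so can a basis of the integer solutions of a homogeneous system of equations \cite{Sch}.

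\begin{lemma}\emph{\textbf{(Termination)}}\label{lem:time}
The procedure runs in time $2^{O(n\log n)}$, and in time $2^{O(n)}$ on $\ALCQI$ problems.
\end{lemma}

\begin{proof}
There are $2^{O(n)}$ branches, and $2^{O(n)}$ deletions on each. The counter graphs and the systems $\Sigma(T,W)$ have size within the stated bounds. It remains to see that every test takes time polynomial in this size.

The support is found by asking, for each unknown, for a non-negative rational solution in which it is at least $1$. Test (A4) is a system of equations over $\mathbb Z$, with one more unknown for each congruence. By (S1), (S2) and Lemma~\ref{lem:flow}, a type $t$ has a $W$-repeatable star iff both of the following hold:
\begin{itemize}
\item $H_t$ has a walk from $0$ to $b_t$ labelled by slack variables and links in $W$;
\item each term declared infinite by $t$ counts a free link $e'$ from $t$ with $e',\overline{e'}\in W$.
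\end{itemize}
Such a star can always be made positive on a given free link from $t$ in $W$. To be positive on a bound link $e$, the walk must use an arc labelled $e$. These are reachability questions. \qed
\end{proof}

Lemmas \ref{lem:hom} and \ref{lem:comp}--\ref{lem:time} give the main result.

\begin{theorem}\label{thm:main}
Satisfiability of $\ALCP$ concepts w.r.t.\ GCIs and a scalable cardinality constraint is decidable in deterministic time $2^{O(n\log n)}$, with all numbers in binary. For $\ALCQI$ the time is $2^{O(n)}$. The procedure need not be given a multiplier.
\end{theorem}

Finite satisfiability is the case $\Phi=\fin(|\top|)$. There the procedure also finds all large sizes of models.

\begin{corollary}
Given an $\ALCP$ GCI with a finite model, one can compute in time $2^{O(n\log n)}$ binary numbers $g$ and $N_0$ such that, for all integers $N\ge N_0$, the GCI has a model of size $N$ iff $g$ divides $N$.
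\end{corollary}

\begin{proof}
Run the procedure with $E=\top$ and $\Phi=\fin(|\top|)$. The values of $\sum_tv_t$ on the integer solutions that vanish outside $S$ form a group $g\mathbb Z$, and $g$ is computed from a basis of these solutions. By the proof of Lemma~\ref{lem:comp}, $g$ divides the size of every finite model.

The proof of Lemma~\ref{lem:sound} yields the size $a=c^2\sum_tv_t$ of one model. The model need not be built, since the total number of ports bounds the number of edges. The deletion rules ignore congruences, so the same proof applies with the added constraint $|\top|\equiv g\pmod a$. It yields a size $a'$ with $\gcd(a,a')=g$. Both computations are polynomial in the size of $\Sigma(T,W)$. Every multiple of $g$ from $N_0=aa'$ on is a non-negative integer combination of $a$ and $a'$, and so is the size of a disjoint union of models. \qed
\end{proof}

\subsection{Constraints without a Common Multiplier}

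\begin{lemma}\emph{\textbf{(Nominals)}}\label{lem:hard}
If a finite set $\Gamma$ of constraints has no common multiplier, then $\Sat(\Gamma)$ is NExpTime-hard.
\end{lemma}

\begin{proof}
Take $B$ and $M$ as in Section~2.1, for all of $\Gamma$ together. For each $c\in\{2,\dots,B+M,\infty\}$, fix $\Phi_c\in\Gamma$ and a vector $x^c$ such that $\Phi_c(x^c)$ holds and $\Phi_c(cx^c)$ fails. A finite $c'>B+M$ is congruent modulo $M$ to some $c$ with $B<c\le B+M$. By (\ref{eq:far}), $\Phi_c(c'x^c)$ then fails too. So the only $p\in\Ninf\setminus\{0\}$ that satisfies all the conditions $\Phi_c(px^c)$ is $p=1$.

Satisfiability w.r.t.\ GCIs is NExpTime-hard for $\ALCQI$ with nominals, that is, with concept names that must denote singletons \cite{Tob00}. Let $(E,G)$ be an instance. With a fresh name $U$, replace $E$ by $E\sqcap U$ and $\top\sqsubseteq G$ by $U\sqsubseteq G$. Add $U\sqsubseteq\exists^{\le0}R.\neg U$ for all roles $R$ of the instance and their inverses. For each nominal $O$, add $O\sqsubseteq U$ and $U\sqsubseteq\exists^{\ge1}P.O$ with a fresh role $P$. Thus $O$ is non-empty.

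For each nominal $O$, each $c$ as above and each coordinate $a$ of $x^c$, take a fresh concept name $X$ and fresh roles $P,P'$, and add
\[
\begin{array}{lll}
O\sqsubseteq\exists^{=a}P.X,\quad & X\sqsubseteq\exists^{=1}P^-.O &\text{if $a$ is finite},\\[2pt]
O\sqsubseteq\exists^{\ge1}P'.X,\quad & X\sqsubseteq\exists^{\ge2}P.X\sqcap\exists^{\le1}P^-.X\quad &\text{if }a=\infty.
\end{array}
\]
Here $\exists^{=a}$ is the conjunction of $\exists^{\le a}$ and $\exists^{\ge a}$. In both cases $|X|=|O|\cdot a$. Apply $\Phi_c$ to the names $X$ introduced for $O$ and $c$. These constraints say that $\Phi_c(|O|\cdot x^c)$ holds for all $c$, that is, $|O|=1$.

A model of the new problem, restricted to $U$, is therefore a model of the instance. Conversely, a model of the instance extends to the new problem: let $U$ be its domain, and interpret each $X$ by $a$ new elements, arranged as an infinite binary tree if $a=\infty$. As $\Gamma$ is fixed, the reduction is polynomial. \qed
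\end{proof}

The matching upper bound adapts the colouring technique of Pratt-Hartmann \cite{PH05}. We include the proof because our constraints mix finite and infinite cardinalities.

\begin{lemma}\emph{\textbf{(Arbitrary Constraints)}}\label{lem:nexp}
Satisfiability of $\ALCQI$ problems with arbitrary constraints is in NExpTime.
\end{lemma}

\begin{proof}
Let $N$ be one more than the largest number in a number restriction, and let $d=nN$. In a model, let each $x$ choose, for each term $\#R.C$, exactly $\min(N,\#R.C)$ of its $R$-neighbours $y$ in $C$. The resulting pairs $(R,y)$ are the \emph{picks} of $x$. There are at most $d$ of them. A pick $(R,y)$ of $x$ is \emph{mutual} if $(R^-,x)$ is a pick of $y$.

Partition the domain into exponentially many \emph{kinds}, in three steps. First separate elements by their concept names and by the values $\min(N,\#R.C)$; these fix the truth of all subconcepts. Next separate any two targets of mutual picks of one element. This is a colouring of a graph of degree at most $d^2$, so $d^2+1$ colours suffice. Finally split each class with fewer than $d$ elements into singletons.

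The \emph{record} of an element counts its picks by role, by kind of target, and by whether they are mutual. A record of kind $\kappa$ has the following properties.
\begin{itemize}
\item[(a)] It has at most $d$ picks. For each term $\#R.C$, the number of $R$-picks into kinds satisfying $C$, capped at $N$, is the value given by $\kappa$.
\item[(b)] For each role $R$ and kind $\kappa'$, it has at most one mutual $R$-pick into $\kappa'$. If $\kappa'$ is a singleton, it has at most one $R$-pick into $\kappa'$ altogether.
\item[(c)] If it has a non-mutual $R$-pick into $\kappa'$, then $\kappa'$ gives the value $N$ to every term $\#R^-.C$ such that $\kappa$ satisfies $C$.
\end{itemize}
The records are also \emph{balanced}: in total, as numbers in $\Ninf$, there are as many mutual $R$-picks from $\kappa$ into $\kappa'$ as mutual $R^-$-picks from $\kappa'$ into $\kappa$.

Conversely, take a countable balanced family of records with (a)--(c), in which each kind has one member or at least $d$. Match the mutual picks by bijections, so that each has the owner of its partner as target. By (a), (b) and the sizes of the kinds, the non-mutual picks can be given targets so that the $R$-picks of each element have distinct targets. Let $R$ relate $x$ to $y$ iff $x$ has the pick $(R,y)$ or $y$ has the pick $(R^-,x)$. By (c), an $R$-neighbour that $x$ has not picked contributes only to terms of value $N$. By induction, every element satisfies exactly the subconcepts that its kind does.

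The algorithm guesses the kinds and which of them are singletons, and checks that all satisfy $G$ and one satisfies $E$. The records of one kind are the source-to-sink paths of an acyclic graph of exponential size. This graph runs through the pairs $(R,\kappa')$ in a fixed order. Its arcs choose numbers of picks subject to (b) and (c), and its vertices store the running totals needed for (a). Every flow over $\Ninf$ in it is a sum of such paths: pair the incoming with the outgoing units at each inner vertex.

So the existence of a balanced family of records that satisfies $\Phi$ is a Boolean combination, of exponential size, of linear conditions and congruences on flows. Guess which unknowns are infinite. What remains is satisfiability of a quantifier-free Presburger formula, which is in NP (see \cite{Sch} for integer programming). \qed
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a finite or infinite set of constraints. If every finite subset of $\Gamma$ has a common multiplier, then $\Sat(\Gamma)$ is ExpTime-complete. Otherwise it is NExpTime-complete.
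\end{theorem}

\begin{proof}
A conjunction of constraints with a common multiplier is scalable, so Theorem~\ref{thm:main} applies in the first case. ExpTime-hardness holds already for $\mathcal{ALC}$ with GCIs \cite{Schild}. The second case follows from Lemmas \ref{lem:hard} and~\ref{lem:nexp}. \qed
\end{proof}

For finite $\Gamma$ one can decide which case holds. By the proof of Lemma~\ref{lem:hard}, only the candidates $2,\dots,B+M,\infty$ have to be tried, and each gives a sentence of Presburger arithmetic.

\section{Summary and Related Work}

We have determined which sets of Presburger cardinality constraints can be added to the ExpTime theorem of \cite{Ding}, assuming that ExpTime differs from NExpTime. Our proofs do not depend on that paper. Without cardinality constraints, the ExpTime bound is known for $\mathcal{SHIQ}$ \cite{Tob01}, where it is also attained by tableaux \cite{Ngu}, and for the guarded two-variable fragment with counting \cite{PH07}. Up to the treatment of loops, $\ALCP$ is the guarded two-variable fragment with local Presburger quantifiers. That logic is in ExpTime over arbitrary models \cite{BF,LT} and over finite models \cite{BLT}.

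The closest work on cardinality constraints is by Baader and Ecke \cite{BE} and by Baader, Bednarczyk and Rudolph \cite{BBR}. For logics without inverse roles, they obtain ExpTime for restricted constraints, the most general being positive Boolean combinations of inequalities $\ell\ge b$ with $b\ge0$. These constraints are scalable. In all the ExpTime settings just listed, two copies of a model form a model, so none of them can say that a concept has odd size. Unrestricted global arithmetic, which defines nominals, is studied in \cite{Rud,BLT,BLPT}, and ultimately periodic counting in two-variable logic in \cite{BKT}. Models in which only some predicates must be finite are studied in \cite{GGI,GMP}. That spectra of two-variable logic with counting are ultimately periodic is shown in \cite{KT}.

Several tools are borrowed. Homogeneous systems with solutions of maximal support come from finite model reasoning \cite{Cal,LST,PH07}, and over finite models homogeneous inequalities alone are an easy addition to that method. The counter graph is a variant of the graph of Eisenbrand and Weismantel \cite{EW}. Solving integer equations on the support of a linear program is the technique used for promise constraint satisfaction in \cite{BGWZ}. Step (4) of Lemma~\ref{lem:sound} is an ordinary graph cover.

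To our knowledge, the new results are (1) the ExpTime bound in the presence of global congruences, together with proportions and finiteness conditions, for a logic with inverse roles and local Presburger counting, (2) the computation in exponential time of all large sizes of models, and (3) the dichotomy. On the hard side of the dichotomy, the NExpTime upper bound is proved for $\ALCQI$ only, not for $\ALCP$.

\begin{thebibliography}{99}

\bibitem{BBR} F.~Baader, B.~Bednarczyk, S.~Rudolph. Satisfiability and query answering in description logics with global and local cardinality constraints. In \emph{Proc.\ ECAI}, 2020.

\bibitem{BE} F.~Baader, A.~Ecke. Extending the description logic $\mathcal{ALC}$ with more expressive cardinality constraints on concepts. In \emph{Proc.\ GCAI}, 2017.

\bibitem{BF} B.~Bednarczyk, O.~Fiuk. Presburger B\"uchi tree automata with applications to logics with expressive counting. In \emph{Proc.\ WoLLIC}, 2022.

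\bibitem{BKT} M.~Benedikt, E.~V.~Kostylev, T.~Tan. Two variable logic with ultimately periodic counting. In \emph{Proc.\ ICALP}, 2020.

\bibitem{BLPT} M.~Benedikt, C.-H.~Lu, A.~Perry, T.~Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.

\bibitem{BLT} M.~Benedikt, C.-H.~Lu, T.~Tan. Analysis of logics with arithmetic. arXiv preprint, 2025.

\bibitem{BGWZ} J.~Brakensiek, V.~Guruswami, M.~Wrochna, S.~\v{Z}ivn\'y. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. \emph{SIAM J.\ Comput.} 49(6), 2020.

\bibitem{Cal} D.~Calvanese. Finite model reasoning in description logics. In \emph{Proc.\ KR}, 1996.

\bibitem{Ding} Y.~Ding. An ExpTime procedure for description logic $\mathcal{ALCQI}$ (draft). arXiv:cs/0703051, 2007.

\bibitem{EW} F.~Eisenbrand, R.~Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. In \emph{Proc.\ SODA}, 2018.

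\bibitem{GGI} T.~Gogacz, V.~Guti\'errez-Basulto, Y.~Ib\'a\~nez-Garc\'ia, F.~Murlak, M.~Ortiz, M.~\v{S}imkus. Ontology focusing: knowledge-enriched databases on demand. In \emph{Proc.\ ECAI}, 2020.

\bibitem{GMP} T.~Gogacz, F.~Murlak, M.~Przyby{\l}ko, A.~Rogova, M.~Skrzypczak. Partially finite model reasoning in description logics. arXiv:2604.25549, 2026.

\bibitem{GS} V.~S.~Grinberg, S.~V.~Sevast'yanov. Value of the Steinitz constant. \emph{Funct.\ Anal.\ Appl.} 14(2), 1980.

\bibitem{KT} E.~Kopczy\'nski, T.~Tan. Regular graphs and the spectra of two-variable logic with counting. \emph{SIAM J.\ Comput.} 44(3), 2015.

\bibitem{LT} C.-H.~Lu, T.~Tan. On two-variable guarded fragment logic with expressive local Presburger constraints. arXiv:2206.13731, 2022.

\bibitem{LST} C.~Lutz, U.~Sattler, L.~Tendera. The complexity of finite model reasoning in description logics. \emph{Inf.\ Comput.} 199, 2005.

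\bibitem{Ngu} L.~A.~Nguyen. ExpTime tableaux for the description logic SHIQ based on global state caching and integer linear feasibility checking. arXiv:1205.5838, 2012.

\bibitem{PH05} I.~Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. \emph{J.\ Logic Lang.\ Inf.} 14, 2005.

\bibitem{PH07} I.~Pratt-Hartmann. Complexity of the guarded two-variable fragment with counting quantifiers. \emph{J.\ Logic Comput.} 17(1), 2007.

\bibitem{Rud} S.~Rudolph. Presburger concept cardinality constraints in very expressive description logics. In \emph{Description Logic, Theory Combination, and All That}, Springer, 2019.

\bibitem{Schild} K.~Schild. A correspondence theory for terminological logics: preliminary report. In \emph{Proc.\ IJCAI}, 1991.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{Tob00} S.~Tobies. The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. \emph{J.\ Artif.\ Intell.\ Res.} 12, 2000.

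\bibitem{Tob01} S.~Tobies. \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. PhD thesis, RWTH Aachen, 2001.

\end{thebibliography}

\end{document}
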